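# Limits of Identifying the Causal Direction in Periodic Additive Noise Models: Linear, Möbius, and Homeomorphic Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal discovery method CLOUD models direct causality between continuous variables by $Y=f(X)+E$ modulo one. Its consistency theorem is limited to finitely many histogram resolutions. We determine how far any guarantee on the causal direction can be extended, under the following assumptions: $f$ is continuous with null level sets, $X$ has an almost everywhere positive density, $E$ is not uniform, and the densities of $X$ and $E$ have finitely many singular points, such as jumps, poles, isolated zeros or ends of the support. We prove that a backward model exists exactly when, up to reflections and finite covers, the model lies in one of three explicit families. Their mechanisms are rotations, Möbius maps and arbitrary circle homeomorphisms, respectively. The last two families require singular noise and contain nonlinear models with non-uniform marginals. The proof assumes no differentiability and no regularity of the backward model. Under the same assumptions, a single rule recovers the direction consistently outside the three families.

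## 1 Introduction

To infer a causal direction from observational data, one has to restrict the causal mechanism. The restriction is useful only where it can be met in one direction and not in the other. The distributions that meet it in both directions therefore limit what any method can guarantee.

Kobayashi, Miyaguchi and Matsushima [1] proposed CLOUD, which uses codelengths to choose among independence, confounding and the two causal directions. For continuous data, they describe direct causality by an additive noise model (ANM) on the circle $\mathbb R/\mathbb Z$. Their Theorem 2 proves consistency for a finite set of bin numbers, with the true model defined through the finest histogram. This definition presupposes that the distribution does not lie in both directed models. A natural strengthening would recover the direction of the underlying continuous model. We ask for which distributions this is possible.

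One obstruction is familiar from the discrete case: a uniform cause with an affine mechanism [2]. There are others. For $0<|\alpha|<1$, the trigonometric polynomial

$$p(x,y)=\frac{2}{1+\alpha^2}\bigl(\sin\pi(y-x)-\alpha\sin\pi(y+x)\bigr)^2 \tag{1}$$

is a nonlinear periodic ANM in both directions, and neither marginal is uniform. Moreover, *every* homeomorphism of the circle is the mechanism of a model that holds in both directions and whose joint density is bounded away from zero and infinity.

We show that these examples belong to two families which, together with the affine one, exhaust all possibilities under the assumptions of Section 2.2. The reason is that a model in each direction supplies a circle of symmetries of the odds ratios of $p$. The two circles generate a closed group of circle homeomorphisms. By a theorem of Giblin and Markovic [3], such groups are of three types, and each type yields one family.

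Section 2 gives the setting, and Section 3 reviews earlier results. Section 4 constructs the three families. Section 5 proves that the list is complete and draws the statistical consequence. Section 6 concludes.

## 2 Preliminaries

### 2.1 Periodic Additive Noise Models

Let $\mathbb T=\mathbb R/\mathbb Z$. The model $Y=f(X)+E$, where $E$ is independent of $X$ and has density $\nu$, gives the joint density

$$p(x,y)=p_X(x)\,\nu(y-f(x)). \tag{2}$$

A backward model is a representation

$$p(x,y)=p_Y(y)\,\tilde\nu(x-g(y))\quad\text{a.e.} \tag{3}$$

Let $\mathcal F$ and $\mathcal B$ be the sets of densities of the forms (2) and (3), with arbitrary measurable mechanisms and arbitrary densities. They consist of the densities of the two directed structural models of [1], together with the independent ones. We call $p$ *reversible* if $p\in\mathcal F\cap\mathcal B$.

The rotations that fix a nonconstant density form a finite group. The density is *aperiodic* if this group is trivial.

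### 2.2 Singular Points

Let $h\ge0$ be measurable on $\mathbb T$. A point is *regular* for $h$ if, on some neighbourhood, $h$ agrees a.e. with a continuous function that is either strictly positive or identically zero. The other points are *singular* and form a closed set $S(h)$. Outside $S(h)$ we always use the continuous version of $h$.

Our assumptions concern only the forward model (2).

* **(A1)** The sets $S(p_X)$ and $S(\nu)$ are finite, $p_X>0$ a.e., and $\nu$ is not constant.
* **(A2)** The map $f:\mathbb T\to\mathbb T$ is continuous, and each of its level sets has measure zero.

Nothing is assumed about the behaviour of a density near a singular point, and the noise density may vanish on whole arcs. We write $F:\mathbb R\to\mathbb R$ for a continuous lift of $f$.

### 2.3 Groups of Circle Homeomorphisms

Let $R_t(x)=x+t$, and let $\mathrm{Rot}$ be the group of rotations. For $k\ge1$, let $\mathrm{Homeo}_k$ be the group of orientation-preserving homeomorphisms of $\mathbb T$ that commute with $R_{1/k}$, with the uniform topology. Its subgroup $\mathrm{PSL}_k$ consists of the maps $f$ such that

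$$e^{2\pi ikf(x)}=M(e^{2\pi ikx})$$

for a Möbius automorphism $M$ of the unit disc.

The group $\mathrm{PSL}_k$ contains the flows of the vector fields $\sin(2\pi kx)\,\partial_x$ and $\cos(2\pi kx)\,\partial_x$. Hence the rotations that commute with all of $\mathrm{PSL}_k$, or all of $\mathrm{Homeo}_k$, are exactly those by multiples of $1/k$. The identity $|M(\zeta)-M(\zeta')|^2=|M'(\zeta)M'(\zeta')|\,|\zeta-\zeta'|^2$ gives

$$\sin^2\pi k\bigl(F(z)-F(x)\bigr)=F'(x)F'(z)\sin^2\pi k(z-x)\qquad(f\in\mathrm{PSL}_k). \tag{4}$$

We use the following theorem, which proves a case of a classification suggested by Ghys [4].

**Theorem (Giblin and Markovic [3, Theorem 1.2]).** *A closed transitive subgroup of $\mathrm{Homeo}_1$ that contains a nonconstant continuous path is conjugate in $\mathrm{Homeo}_1$ to $\mathrm{Rot}$, to some $\mathrm{PSL}_k$, or to some $\mathrm{Homeo}_k$.*

Appendix A derives the form that we need.

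**Proposition 1.**

1. *Let $G$ be $\mathrm{Rot}$, $\mathrm{PSL}_k$ or $\mathrm{Homeo}_k$. If $\psi\in\mathrm{Homeo}_1$ and $\psi\,\mathrm{Rot}\,\psi^{-1}\subset G$, then $\psi\in G$.*
2. *Every closed subgroup of $\mathrm{Homeo}_1$ that contains $\mathrm{Rot}$ equals one of these groups.*

## 3 Existing Work

### 3.1 Identifiable Models

On the real line, Hoyer et al. [5] showed that reversibility forces a differential equation on the log-densities. Zhang and Hyvärinen [6] reduced the exceptions to five cases; see also [7]. These arguments use three derivatives and positive noise densities, so they do not apply across singular points.

For cyclic discrete variables, Peters, Janzing and Schölkopf [2] proved generic identifiability. They also observed that a uniform cause with a bijective affine mechanism is reversible. Family (L) below is the continuous version of their example. Their preprint conjectures that a nonconstant mechanism is identifiable whenever the cause, effect and noise are non-uniform and non-degenerate. Suzuki et al. [8] gave exact reversibility conditions for injective mechanisms and certain moduli, with further exceptions modulo 4.

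### 3.2 Codelength Methods and Circular Regression

The consistency theorems of [1] concern finite tables and histograms. Que, Matsushima and Yamanishi [9] have since applied codelengths to larger graphs with latent confounders.

Möbius maps are standard link functions in circular regression [10, 11]. The wrapped exponential [12] and Jones–Pewsey [13] distributions that appear below are also standard. Pathak, Roy and Chakraborty [14] study identifiability of the components of a circular regression whose direction is given.

In summary, the closest classifications concern smooth positive densities on the line or finite alphabets. To our knowledge, the reversibility of families (M) and (H) below, and the completeness of the resulting list, are new.

## 4 Reversible Models

### 4.1 Model

Fix $k\ge1$, $\gamma>-1$, $\lambda\in\mathbb R$ and weights $w_0,\dots,w_{k-1}\ge0$, scaled so that

$$\nu(u)=w_j\,|\sin\pi ku|^{\gamma}\,e^{\lambda u},\qquad u\in I_j:=\Bigl(\frac jk,\frac{j+1}k\Bigr), \tag{5}$$

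is a density. For $f\in\mathrm{Homeo}_k$, let $\tau(x)=F(x)-x$, which is periodic. Set

$$q_X(x)\propto F'(x)^{-\gamma/2}\,e^{\lambda\tau(x)}, \tag{6}$$

where the factor involving $F'$ is omitted if $\gamma=0$. We define three families of densities $q(x,y)=q_X(x)\,\nu(y-f(x))$.

| Family | Mechanism $f$ | Noise $\nu$ | Cause $q_X$ |
|---|---|---|---|
| (L) Linear | in $\mathrm{Rot}$ | any density | uniform |
| (M) Möbius | in $\mathrm{PSL}_k$ | (5) | (6) |
| (H) Homeomorphic | in $\mathrm{Homeo}_k$ | (5) with $\gamma=0$ | (6) with $\gamma=0$ |

**Proposition 2.** *Every $q$ in these families is reversible, with backward mechanism $f^{-1}$ and backward noise $\tilde\nu(v)=\nu(-v)$. The density $q(lx,l'y)$ is also reversible for all nonzero integers $l,l'$.*

The proof is in Appendix B.

### 4.2 Examples

**Example 1 (Cardioid noise).** In (M), take $k=1$, $\gamma=2$, $\lambda=0$ and $M(\zeta)=(\zeta-\alpha)/(1-\alpha\zeta)$. The noise density is $1-\cos2\pi u$. With $\zeta=e^{2\pi ix}$ and $\omega=e^{2\pi iy}$, the two factorizations are

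$$|1-\alpha\zeta|^2\,\Bigl|\omega-\frac{\zeta-\alpha}{1-\alpha\zeta}\Bigr|^2=|1+\alpha\omega|^2\,\Bigl|\zeta-\frac{\omega+\alpha}{1+\alpha\omega}\Bigr|^2 .$$

Dividing by $2+2\alpha^2$ gives (1). For other values of $\gamma$, the cause has a Jones–Pewsey distribution.

**Example 2 (Wrapped exponential noise).** In (H), take $k=1$ and $\lambda\ne0$, so that $\nu(u)\propto e^{\lambda u}$ on $(0,1)$. Every orientation-preserving homeomorphism $f$ is then reversible under the cause density proportional to $e^{\lambda\tau}$. Reflecting $Y$ covers the orientation-reversing ones.

**Example 3 (Discrete version).** Example 2 has an analogue on $\mathbb Z/m_X\mathbb Z\times\mathbb Z/m_Y\mathbb Z$ for all $m_X,m_Y\ge2$. Let $f:\{0,\dots,m_X-1\}\to\{0,\dots,m_Y-1\}$ be nondecreasing and nonconstant, and let $g(y)=\#\{x:f(x)\le y\}$. Then $y<f(x)$ exactly when $x\ge g(y)$. With $\{\cdot\}$ denoting the fractional part,

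$$\frac{f(x)}{m_Y}-\frac{x}{m_X}+\Bigl\{\frac{y-f(x)}{m_Y}\Bigr\}=1+\frac{y}{m_Y}-\frac{g(y)}{m_X}-\Bigl\{\frac{x-g(y)}{m_X}\Bigr\},$$

since both sides equal $y/m_Y-x/m_X+\mathbb I[y<f(x)]$. Multiply by $\lambda\neq0$, exponentiate and normalize. The result is a strictly positive dependent distribution in both directed models of [1], so the true model in Theorem 1 of [1] is not uniquely defined for it.

## 5 Theoretical Analysis of Identifiability and Consistency

### 5.1 Completeness of the Three Families

**Lemma 1.** *Let $A,B$ be a.e. positive integrable functions on $\mathbb T$, with $B$ continuous. Suppose that for all but finitely many $t$ in an open arc there is a constant $\eta(t)$ with $A(x)=\eta(t)B(x+t)$ for a.e. $x$. Then $A$ is a.e. constant.*

*Proof.* Integration gives $\eta(t)=\int A/\int B$. Hence $B(\cdot+t)$ is the same function for all these $t$, and $B$ is constant. ∎

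**Theorem 1.** *Let $p$ be given by (2) and satisfy (A1) and (A2). Then $p$ is reversible if and only if $p(x,y)=q(lx,l'y)$ a.e. for some nonzero integers $l,l'$ and some $q$ in (L), (M) or (H).*

*Proof.* Sufficiency is Proposition 2. Suppose that (3) holds.

The variables are dependent. Otherwise $\nu(\cdot-f(x))$ would be the same density for a.e. $x$, so $f$ would take finitely many values a.e., contrary to (A2). Thus neither $\tilde\nu$ nor $g$ is constant.

**Removing periods.** If $\nu$ has minimal period $1/l'$, then $p$ has period $1/l'$ in $y$, and we replace $Y$ by $l'Y$. This makes $\nu$ aperiodic.

If $\tilde\nu$ has minimal period $1/l$, then $p$ has period $1/l$ in $x$. So do $p_X$ and, since $\nu$ is aperiodic, $f$. We replace $X$ by $lX$.

Both replacements preserve (A1), (A2) and reversibility. It remains to show that if $\nu$ and $\tilde\nu$ are aperiodic, then $p$ lies in one of the families, possibly after reflecting $Y$.

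**Continuity of the backward mechanism.** For every $y$, define $p_y(x)=p_X(x)\,\nu(y-f(x))$ outside the closed null set

$$N_y=S(p_X)\cup f^{-1}\bigl(y-S(\nu)\bigr).$$

Then $S(p_y)\subset N_y$, and $p_{y_n}\to p_y$ a.e. whenever $y_n\to y$.

Suppose that $c_n\tilde\nu(\cdot-v_n)$, with $c_n\ge0$, converges in measure to a finite function $h$. Take any subsequence along which $v_n\to v$ and $c_n\to c\in[0,\infty]$. Translation is continuous in $L^1$, so $c<\infty$ and $h=c\,\tilde\nu(\cdot-v)$. Here $c=\int h$ is determined by $h$. If $c>0$, then $v$ is determined as well, by aperiodicity.

By (3), $p_y$ has this form for a.e. $y$, and hence for every $y$. After changing $g$ on a null set, we obtain

$$p_y=c(y)\,\tilde\nu(\cdot-g(y))\quad\text{a.e., for every }y, \tag{7}$$

where $c$ is continuous and $g$ is continuous on $\{c>0\}$. In particular,

$$S(p_y)=S(\tilde\nu)+g(y)\qquad\text{if }c(y)>0. \tag{8}$$

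#### In case of $S(\nu)\neq\emptyset$

Adding a constant to $f$, we assume that $0\in S(\nu)$.

**Step 1: Singular points of $p_y$.** Call $y$ *typical* if no point of $y-S(\nu)$ is a local extreme value of $f$ or lies in $f(S(p_X))$. A function has only countably many local extreme values, so all but countably many $y$ are typical. We claim that

$$f^{-1}\bigl(y-S(\nu)\bigr)\subset S(p_y)\qquad\text{for typical }y. \tag{9}$$

Let $y-f(x)=u\in S(\nu)$, and suppose that $x$ is regular for $p_y$. The density $p_X$ is continuous and positive near $x$. So, near $x$ and outside $N_y$, the function $\nu(y-f(\cdot))$ equals a continuous function that is positive or identically zero.

Since $y-u$ is not a local extreme value, the image under $y-f$ of any neighbourhood of $x$ is a neighbourhood of $u$. Thus $\nu$ either has a positive finite limit at $u$ or vanishes near $u$. This contradicts $u\in S(\nu)$ and proves (9).

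**Step 2: $F$ is strictly monotone.** Fix a typical $y\in f(\mathbb T)$. By (9), $p_y$ has a singular point, so $c(y)>0$. For typical $y'$ near $y$, let $t=g(y')-g(y)$, regarded as a small real number. We claim that

$$f^{-1}(y')-t\subset f^{-1}(y)\qquad\text{if $y'$ is sufficiently close to $y$.} \tag{10}$$

Indeed, if $f(x')=y'$, then $x'-t\in S(p_y)$ by (8) and (9). Hence $f(x'-t)$ lies in the finite set $f(N_y)$. As $y'\to y$, we have $t\to0$, so $f(x'-t)\to y$ uniformly in $x'$. This proves (10).

Let $(x_1,x_2)$ be a component of $\mathbb T\setminus f^{-1}(y)$, lifted to $\mathbb R$. On it, $F$ stays in an interval $(\bar y,\bar y+1)$ with $\bar y\equiv y$, and $F(x_1),F(x_2)\in\{\bar y,\bar y+1\}$.

* If $F(x_1)=\bar y$, every $y'$ slightly above $y$ has a preimage just to the right of $x_1$. By (10), $t>0$ for all typical $y'$ slightly above $y$.
* If $F(x_2)=\bar y$, the same reasoning gives $t<0$ for these $y'$.
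* If $F(x_1)=\bar y+1$ or $F(x_2)=\bar y+1$, we obtain $t>0$ or $t<0$, respectively, for all typical $y'$ slightly below $y$.

It follows that $F(x_2)-F(x_1)=\pm1$, with the same sign for every component. By uniform continuity there are finitely many components, so the null set $f^{-1}(y)$ is finite. Therefore $F$ takes each value in $y+\mathbb Z$ exactly once.

In particular $f$ is onto, so this conclusion holds for every typical $y$. A continuous function that is not monotone takes a whole interval of values twice. Hence $F$ is monotone, and strictly so by (A2). Reflecting $Y$ if necessary, we assume that $F$ is increasing, with $F(x+1)=F(x)+D$ for an integer $D\ge1$.

**Step 3: $g=f^{-1}$.** Now $c>0$ everywhere. Each $N_y$ is finite, so $S(\tilde\nu)$ is finite by (8). For $u\in S(\nu)$, the continuous map

$$\mathbb R\ni y\mapsto F^{-1}(y-u)-g(y)\in\mathbb T$$

takes values in $S(\tilde\nu)$ at all typical $y$, by (8) and (9). It is therefore constant.

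Take $u=0$. Since $g$ has period one, $F^{-1}(y+1)-F^{-1}(y)$ is an integer, which forces $D=1$. After rotating $\tilde\nu$, we have $g=f^{-1}$. Writing $y=f(z)$ in (7) gives

$$p_X(x)\,\nu\bigl(f(z)-f(x)\bigr)=c(f(z))\,\tilde\nu(x-z) \tag{11}$$

wherever the arguments of $p_X$, $\nu$ and $\tilde\nu$ are regular.

For general $u\in S(\nu)$, the constancy above says that $f^{-1}R_uf$ is a rotation. It equals $R_u$ because conjugation preserves rotation numbers. Thus $S(\nu)$ is contained in the closed subgroup

$$Z=\{u\in\mathbb T:\ fR_u=R_uf\}.$$

If $Z=\mathbb T$, then $f$ is a rotation. Apply Lemma 1 to (11), with $t=z-x$ in an arc where $\nu$ is continuous and positive. It shows that $p_X$ is uniform, so $p$ is in (L).

Otherwise $Z=\frac1k\mathbb Z/\mathbb Z$ for some $k$, and $f\in\mathrm{Homeo}_k\setminus\mathrm{Rot}$. On each $I_j$, the density $\nu$ is continuous, and it is either positive or zero throughout. Call $j$ *active* if it is positive.

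**Step 4: The symmetry group.** Let $G$ be the closed group generated by $\mathrm{Rot}$ and $f\,\mathrm{Rot}\,f^{-1}$. By Proposition 1, $f\in G$, and so $G$ is $\mathrm{PSL}_{k'}$ or $\mathrm{Homeo}_{k'}$ for some $k'$. Since $f\in G$, we have $1/k'\in Z$. Since $G\subset\mathrm{Homeo}_k$, the number $1/k$ is a multiple of $1/k'$. Hence $k'=k$.

Fix an active $j$ and let $b=\log\nu$ on $I_j$. Consider the log odds ratio

$$\Delta(s,s',y,y')=b(y-s)-b(y-s')-b(y'-s)+b(y'-s').$$

It is continuous on the open set where all four differences lie in $I_j$. The diagonal action of $\mathrm{Homeo}_k$ preserves this set, and $\Delta$ is invariant under $\mathrm{Rot}$. By (11), on an open dense subset,

$$\Delta\bigl(f(x),f(x'),f(z),f(z')\bigr)=\log\frac{\tilde\nu(x-z)\,\tilde\nu(x'-z')}{\tilde\nu(x'-z)\,\tilde\nu(x-z')}.$$

The right side is unchanged when $x,x',z,z'$ are rotated together. By continuity, $\Delta$ is invariant under $f\,\mathrm{Rot}\,f^{-1}$, and hence under $G$.

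**Step 5: The noise on one arc.** Let $\phi\in\mathrm{PSL}_k\subset G$. By invariance of $\Delta$, the function $b(\phi(y)-\phi(s))-b(y-s)$ is locally a function of $s$ plus a function of $y$ on the strip $\{y-s\in I_j\}$. Applying $\partial_s\partial_y$ in the sense of distributions gives

$$\phi'(s)\phi'(y)\,b''\bigl(\phi(y)-\phi(s)\bigr)=b''(y-s).$$

We now use the classical argument for the uniqueness of the Möbius-invariant measure on pairs of points. Put $\kappa(u)=\sin^2(\pi ku)\,b''(u)$. By (4), the distribution $\kappa(y-s)$ is invariant under $(\phi,\phi)$. Differentiating along the flows of $V(x)=\sin2\pi kx$ and $V(x)=\cos2\pi kx$ yields

$$\bigl(V(y)-V(s)\bigr)\,\kappa'(y-s)=0.$$

The two coefficients have no common zero on the strip, so $\kappa$ is constant. Integrating twice,

$$\nu(u)=w_j\,|\sin\pi ku|^{\gamma_j}e^{\lambda_ju}\qquad(u\in I_j). \tag{12}$$

If $G=\mathrm{Homeo}_k$, then $\gamma_j=0$. To see this, take nearby distinct points $s,s'$ and nearby distinct points $y,y'$. An element of $G$ can move $y'$ slightly while fixing $s,s',y$. Thus

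$$0=\partial_{y'}\Delta=\pi k\gamma_j\bigl(\cot\pi k(y'-s')-\cot\pi k(y'-s)\bigr),$$

and the last factor is nonzero.

**Step 6: The cause, and agreement between arcs.** Let $j$ be active. If $z-x\in I_j$, then $F(z)-F(x)\in I_j$, so (4) and (12) give

$$\nu\bigl(F(z)-F(x)\bigr)=\bigl(F'(x)F'(z)\bigr)^{\gamma_j/2}e^{\lambda_j(\tau(z)-\tau(x))}\,\nu(z-x). \tag{13}$$

The derivatives are omitted if $\gamma_j=0$; otherwise $f\in\mathrm{PSL}_k$ is smooth. Substituting into (11) gives $A(x)\,\nu(z-x)=B(z)\,\tilde\nu(x-z)$, where

$$A=p_X\,(F')^{\gamma_j/2}e^{-\lambda_j\tau},\qquad B=(c\circ f)\,(F')^{-\gamma_j/2}e^{-\lambda_j\tau}.$$

By Lemma 1, $A$ is constant. Hence $p_X$ has the form (6) with parameters $(\gamma_j,\lambda_j)$.

For two active indices $i,j$, it follows that

$$(\lambda_i-\lambda_j)\,\tau-\tfrac12(\gamma_i-\gamma_j)\log F'$$

is constant. The function $\tau$ is not constant. At its maximum and minimum the second term vanishes, because either that term is absent or $F'=1$ there. Hence $\lambda_i=\lambda_j$. Then $\gamma_i=\gamma_j$, since $F'$ is nonconstant for $f\in\mathrm{PSL}_k\setminus\mathrm{Rot}$.

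Integrability of $\nu$ forces the common exponent to exceed $-1$. Setting $w_j=0$ for inactive $j$, we find that $p$ is in (M) or (H).

#### In case of $S(\nu)=\emptyset$

Here $\nu$ is continuous and positive, so $c>0$ and $g$ is continuous on $\mathbb T$. By (8), $S(p_X)=S(\tilde\nu)+g(y)$ for every $y$. Since $S(p_X)$ is finite and $g$ is nonconstant, both singular sets are empty. Thus $a=\log p_X$, $b=\log\nu$ and $d=\log\tilde\nu$ are continuous, and

$$a(x)+b(y-f(x))=\log c(y)+d(x-g(y))\quad\text{for all }x,y. \tag{14}$$

Since $\nu$ is aperiodic, (14) implies

$$f(x)=f(x')\iff d(x-v)-d(x'-v)\text{ is constant in }v\in J:=g(\mathbb T). \tag{15}$$

**Both mechanisms are homeomorphisms.** If $g$ is onto, then (15) and the aperiodicity of $\tilde\nu$ show that $f$ is injective, and hence a homeomorphism. The same holds with $f$ and $g$ exchanged.

Suppose that neither is onto. Regard $f$ as real-valued and write $J=[v_0,v_1]$. Let $s$ lie strictly between the minimum and maximum of $f$, and let $(x_1,x_2)$ be a component of $\{f>s\}$. There are positive $t_n,t_n'\to0$ with $f(x_1+t_n)=f(x_2-t_n')$.

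Apply (15) to this pair at $v$, and to the pair $x_1,x_2$ at $v+t_n'$. Subtraction shows that, for $\delta_n=t_n+t_n'>0$, the increment $d(r+\delta_n)-d(r)$ is constant on $r\in[x_1-v_1,\ x_1-v_0-t_n']$. Thus $d$ is affine on grids of vanishing mesh that fill $x_1-J$. By continuity, it is affine on $x_1-J$.

Only countably many slopes can occur, because arcs with different slopes have disjoint interiors. So two distinct values of $s$ give the same slope. This contradicts (15).

**Both mechanisms are affine.** Consider Hilbert's projective distance between $p_y$ and $p_{y'}$:

$$\rho(y,y')=\max_x\log\frac{p_y(x)}{p_{y'}(x)}-\min_x\log\frac{p_y(x)}{p_{y'}(x)}.$$

The left side of (14) shows that $\rho$ is continuous, rotation invariant and positive off the diagonal. The right side shows that it is invariant under each $g^{-1}R_tg$.

Compose $g^{-1}R_tg$ with a rotation to obtain an orientation-preserving map $\phi$ that fixes $0$ and preserves $\rho$. Every orbit $\phi^n(y)$ is monotone in $[0,1]$ and converges. Therefore

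$$\rho(y,\phi(y))=\rho(\phi^n(y),\phi^{n+1}(y))\to0,$$

so $\phi$ is the identity. Thus every $g^{-1}R_tg$ is a rotation, which means $g(y)=\pm y+\text{const}$. By symmetry, $f(x)=\pm x+\text{const}$.

After reflecting $Y$ if necessary and absorbing constants into the noises, (14) becomes

$$a(x)+b(y-x)=\log c(y)+d(x\mp y).$$

Comparing Fourier coefficients at $(n,0)$ for $n\ne0$ shows that $a$ is constant. Hence $p$ is in (L). ∎

### 5.2 Consistency

The classification determines where the direction can be learned from an i.i.d. sample. The argument is standard.

**Theorem 2.**

1. *There is a single rule that, almost surely for all large $n$, outputs $X\to Y$ if $p\in\mathcal F\setminus\mathcal B$ and $X\gets Y$ if $p\in\mathcal B\setminus\mathcal F$. In particular, it recovers the direction of every model that satisfies (A1) and (A2) and is not listed in Theorem 1.*
2. *For every listed density, every rule and every $n$, the error probability is at least $1/2$ under one of the two oppositely directed models that generate this density.*

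*Proof.* Part 2 holds because the two models give the same law to the sample.

For part 1, we first show that $\mathcal B$ is closed in $L^1$. Let $p_n\in\mathcal B$ converge to $p$. Along a subsequence, $p_n(\cdot,y)\to p(\cdot,y)$ in $L^1$ for a.e. $y$. Take two such points at which $p_Y$ is positive. The conditional densities of $p_n$ at these points are rotations of each other. By compactness of $\mathbb T$, so are those of $p$. The rotation is unique modulo periods and depends continuously on the conditional density, so it can be chosen measurably in $y$. Hence $p\in\mathcal B$. Likewise, $\mathcal F$ is closed.

Let $\hat p_n$ be the histogram estimator with $\lceil n^{1/4}\rceil$ bins per axis. For every density $p$, we have $\|\hat p_n-p\|_1\to0$ almost surely [15, Chapter 3]. Output $X\to Y$ if $\hat p_n$ is closer in $L^1$ to $\mathcal F$ than to $\mathcal B$, and $X\gets Y$ otherwise. If $p$ lies in exactly one of the two sets, one distance tends to zero and the other has a positive limit. ∎

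## 6 Conclusion

Under (A1) and (A2), a periodic additive noise model is reversible exactly when it is linear, Möbius or homeomorphic in the sense of Section 4, up to reflections and finite covers. No refinement of CLOUD, and no other observational method, can identify the direction on these families. Outside them, under the same assumptions, consistent inference of the direction is possible. We do not claim that CLOUD itself attains this.

The classification does not cover causes whose density vanishes on an arc, or mechanisms with jumps or flat pieces. Example 3, read as a histogram density, shows that step mechanisms give further reversible models. Classifying those would include the finite cyclic case.

## References

[1] Kobayashi M, Miyaguchi K, Matsushima S (2024) Detection of unobserved common causes based on NML code in discrete, mixed, and continuous variables. arXiv:2403.06499

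[2] Peters J, Janzing D, Schölkopf B (2011) Causal inference on discrete data using additive noise models. IEEE Transactions on Pattern Analysis and Machine Intelligence 33(12):2436–2450. Preprint arXiv:0911.0280

[3] Giblin J, Markovic V (2006) Classification of continuously transitive circle groups. Geometry & Topology 10:1319–1346

[4] Ghys É (2001) Groups acting on the circle. L'Enseignement Mathématique 47:329–407

[5] Hoyer P, Janzing D, Mooij JM, Peters J, Schölkopf B (2008) Nonlinear causal discovery with additive noise models. Advances in Neural Information Processing Systems 21

[6] Zhang K, Hyvärinen A (2009) On the identifiability of the post-nonlinear causal model. In: Uncertainty in Artificial Intelligence

[7] Peters J, Mooij JM, Janzing D, Schölkopf B (2014) Causal discovery with continuous additive noise models. Journal of Machine Learning Research 15:2009–2053

[8] Suzuki J, Inazumi T, Washio T, Shimizu S (2014) Identifiability of an integer modular acyclic additive noise model and its causal structure discovery. arXiv:1401.5625

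[9] Que Z, Matsushima S, Yamanishi K (2026) LNML-based causal discovery with latent confounders: theory and experiments. arXiv:2607.04133

[10] Downs TD, Mardia KV (2002) Circular regression. Biometrika 89(3):683–697

[11] Kato S, Shimizu K, Shieh GS (2008) A circular–circular regression model. Statistica Sinica 18:633–645

[12] Jammalamadaka SR, Kozubowski TJ (2004) New families of wrapped distributions for modeling skew circular data. Communications in Statistics – Theory and Methods 33(9):2059–2074

[13] Jones MC, Pewsey A (2005) A family of symmetric distributions on the circle. Journal of the American Statistical Association 100:1422–1428

[14] Pathak R, Roy A, Chakraborty T (2026) ANGLE: angular neural generative learning via engression. arXiv:2607.12833

[15] Devroye L, Györfi L (1985) Nonparametric Density Estimation: The $L_1$ View. Wiley

## Appendix A Proof of Proposition 1

We use two standard facts. A rotation that is conjugate to $R_t$ in $\mathrm{Homeo}_1$ equals $R_t$. A homeomorphism that commutes with an irrational rotation commutes with all rotations, and so is a rotation. These facts prove part 1 for $G=\mathrm{Rot}$.

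Let $G$ be $\mathrm{PSL}_k$ or $\mathrm{Homeo}_k$. Then $R_{1/k}$ commutes with $\psi\,\mathrm{Rot}\,\psi^{-1}$. Hence $\psi^{-1}R_{1/k}\psi$ commutes with all rotations and equals $R_{1/k}$. This gives $\psi\in\mathrm{Homeo}_k$.

Suppose further that $G=\mathrm{PSL}_k$, and let $\bar\psi$ be the map induced by $\psi$ through the cover $x\mapsto kx$. For irrational $\theta$, the Möbius map $\bar\psi R_\theta\bar\psi^{-1}$ has no fixed point on the circle. It therefore fixes a point of the disc and equals $mR_\theta m^{-1}$ for some $m\in\mathrm{PSL}_1$. Then $m^{-1}\bar\psi$ commutes with $R_\theta$ and is a rotation. Thus $\psi\in\mathrm{PSL}_k$.

For part 2, a closed group $G\supset\mathrm{Rot}$ satisfies the hypotheses of the Giblin–Markovic theorem. So $\psi G\psi^{-1}=G'$ for some $\psi\in\mathrm{Homeo}_1$ and one of the listed groups $G'$. By part 1, $\psi\in G'$, and hence $G=G'$. ∎

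## Appendix B Proof of Proposition 2

In (L), we have $q(x,y)=\nu(f^{-1}(y)-x)$, which is a backward model with uniform $Y$.

In (M) and (H), $F$ is increasing and $F(x+1/k)=F(x)+1/k$. Hence $z-x\in I_j$ implies $F(z)-F(x)\in I_j$. Also,

$$F(z)-F(x)=(z-x)+\tau(z)-\tau(x).$$

Together with (4) and (5), this gives (13) with $\gamma_j=\gamma$ and $\lambda_j=\lambda$ for every $j$. Multiplying by (6) cancels the factors that depend only on $x$:

$$q(x,f(z))\propto F'(z)^{\gamma/2}e^{\lambda\tau(z)}\,\nu(z-x).$$

This holds for every $z$ and all but finitely many $x$. Setting $z=f^{-1}(y)$ gives (3) with $g=f^{-1}$ and $\tilde\nu(v)=\nu(-v)$.

Finally, as a function of $y$, the density $q(lx,l'y)$ is a multiple of a rotation of $\nu(l'\,\cdot)$. As a function of $x$, it is a multiple of a rotation of $\tilde\nu(l\,\cdot)$. It therefore lies in $\mathcal F\cap\mathcal B$. ∎
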